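\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{A sharp criterion for the tangency property at\\ prior-saturation points in minimal time problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a point where a time-optimal trajectory of a single-input control-affine system leaves a singular arc along a bang arc, called the bridge. Bayen and Cots proved that, in the plane, a switching curve issued from this point is tangent to the bridge if it solves smooth non-degenerate shooting equations. We assume that, at the exit point, the controlled vector field is non-zero, the strict Legendre--Clebsch condition holds and the singular control is not saturated. For initial conditions on the opposite bang arcs leading to the bridge, we show that the optimal switching points approach the exit point tangentially to the bridge if and only if the time lost by leaving the singular arc $r$ units too early, divided by $r^3$, tends to infinity. In the plane, the target is any closed set. In dimension $n\geq3$, we also assume that the minimal time function is locally semiconcave and that the singular arc has corank one. We then prove that, in a $C^2$ field of extremals (satisfying a rank condition if $n\geq3$), non-degeneracy and tangency follow from the optimality of the switching surface. This is false for $C^{1,1}$ fields.
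\end{abstract}

\section{Introduction}
This paper deals with the problem of reaching a closed set in minimal time for a system
$$
\dot x(t)=f(x(t))+u(t)\,g(x(t)),\quad |u(t)|\leq 1,
$$
where $f,g$ are smooth vector fields on $\R^n$, $n\geq2$. For generic planar systems, the singularities of the optimal synthesis are classified, including the junctions between a switching curve and a singular arc (see \cite{sussmann,piccoli,bosc}). In higher dimension, one has local syntheses near a terminal manifold (see, \emph{e.g.}, \cite{BR}) and results on the optimality and stability of bang-singular-bang extremals under a coercivity condition \cite{PS1,PS2}.

We are interested in the end of an optimal singular arc. When the singular control is about to exceed its bounds, optimal trajectories typically abandon the singular arc while it is still admissible, at a \emph{prior-saturation point} (see \cite{SJ,BMM,BC}). The bang arc that starts there is the \emph{bridge}. In models of bioprocesses and of magnetic resonance \cite{BMM,BCRV}, a switching curve starts from the same point and is tangent to the bridge.

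The closest work to ours is that of Bayen and Cots \cite[Theorem 4.1]{BC}. They prove this \emph{tangency property} in the cotangent bundle of the plane, for a switching curve defined by smooth shooting equations with an invertible partial Jacobian, and they propose the case $n\geq3$ for further study. Their condition is sufficient, and it presupposes a smooth description of the extremals that follow the bridge.

We improve their theorem for optimal switching points. Throughout, the exit point satisfies $g\neq0$ and the strict Legendre--Clebsch condition, and the singular control is not saturated there. There are two main results.
\begin{itemize}
\item Theorem \ref{thm-main} gives a necessary and sufficient condition. Take a one-parameter family of initial conditions on the arcs $u=-1$ that lead to a bridge $u=+1$. Their optimal switching points are tangent to the bridge if and only if $E(-r)/r^3\to+\infty$ as $r\to0^+$, where $E(-r)$ is the time lost by leaving the singular arc $r$ units too early. If $E(-r)\sim\lambda r^q$ with $1<q<3$, the order of contact is $2/(q-1)$. In the plane, nothing is assumed on the closed target or on the value function. For $n\geq3$, we need local semiconcavity of the value function and a singular arc of corank one.
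\item Theorem \ref{thm-smooth} removes the non-degeneracy hypothesis in the smooth setting. In a $C^2$ field of extremals, with a rank condition that always holds in the plane, every optimal $C^1$ switching surface ending at the exit point is non-degenerate and tangent to the bridge. The regularity of the field cannot be lowered to $C^{1,1}$.
\end{itemize}
The theorem of \cite{BC} also covers non-optimal switching curves and saturated exit points, about which we prove nothing new.

Several of our tools are classical. The coordinates of Lemma \ref{lem-coord} extend the clock form argument \cite{HL}, in the spirit of the normal forms and Hamiltonian constructions of \cite{BK1,PS1}. We also use Glaeser's argument for square roots \cite{glaeser}, and the fact that the two bang fields cannot cross an optimal switching surface in opposite directions (see \cite{NS,SL}).

Section \ref{sec-general} introduces the setting and the coordinates. Section \ref{sec-structure} reduces the search for optimal paths near the bridge to a scalar minimization. The two theorems are proved in Section \ref{sec-tangent}. Section \ref{sec-ex} shows that all the cases of the criterion occur, exhibits a cut locus in place of the switching curve, and returns to the two models of \cite{BC}.

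\section{Exit from a singular arc}\label{sec-general}
This section fixes the notation and puts the system in a convenient form. Vector fields act on functions as derivations, and $[X,Y]=XY-YX$. We set $X_\pm\coloneqq f\pm g$, and $\sigma_\pm$ denotes an arc with $u=\pm1$. The letters $C$ and $c_0$ stand for positive constants that may change from line to line.

\subsection{Pontryagin's Principle}
Let $f,g$ be $C^\infty$ vector fields on $\R^n$ with at most linear growth, and let $\mathcal T\subset\R^n$ be non-empty and closed. We denote by $V(x)\in[0,+\infty]$ the minimal time needed to reach $\mathcal T$ from $x$ with a measurable control $|u|\leq1$. By Filippov's theorem, an optimal trajectory exists whenever $V(x)$ is finite (see \cite{vinter}).

For $z=(x,p)\in T^*\R^n$, write $\pi(z)\coloneqq x$, $H_X(z)\coloneqq p\cdot X(x)$, $H_+\coloneqq H_f+H_g$ and $\vec H\coloneqq(\partial_pH,-\partial_xH)$. By the Pontryagin Maximum Principle (PMP) \cite{pontry}, an optimal trajectory has an \emph{extremal lift} $z(\cdot)$, with $p\neq0$, such that
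$$
\dot z=\vec H_f(z)+u\vec H_g(z),\quad uH_g(z)=|H_g(z)|\quad\text{a.e.},
$$
and $H_f+|H_g|$ is a non-negative constant. The lift is \emph{normal} if this constant is positive, and we then scale it to $1$. Along an extremal,
$$
\tfrac{d}{dt}H_g=H_{[f,g]},\qquad \tfrac{d}{dt}H_{[f,g]}=H_{[f,[f,g]]}+uH_{[g,[f,g]]}.
$$
A \emph{singular arc}, on which $H_g\equiv0$, thus lies in $\Sigma_{\rm SA}\coloneqq\{H_g=H_{[f,g]}=0\}$. Where $H_{[g,[f,g]]}\neq0$, set
$$
u_s\coloneqq-H_{[f,[f,g]]}/H_{[g,[f,g]]},\qquad H_s\coloneqq H_f+u_sH_g.
$$
There, $\Sigma_{\rm SA}$ is a manifold invariant under $\vec H_s$, and singular arcs are integral curves of $\vec H_s$.

\begin{assumption}\label{hyp1}
There is an optimal trajectory $\hat x$, with a normal lift $\hat z=(\hat x,\hat p)$, which is singular on $[-\ell_-,0]$ and has control $u=+1$ on $[0,\ell_+]$, where $\ell_\pm>0$. At $z_e=(x_e,p_e)\coloneqq\hat z(0)$, one has
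\begin{equation}\label{hyperbolic}
g(x_e)\neq0,\qquad R\coloneqq H_{[g,[f,g]]}(z_e)>0,\qquad u_e\coloneqq u_s(z_e)\in(-1,1).
\end{equation}
\end{assumption}

The bang arc issued from $x_e$ is the \emph{bridge}. A bridge with $u=-1$ is handled by changing $g$ into $-g$. Prior-saturation points motivate this assumption, but the presence of a saturation point further along the singular arc is never used. We set
\begin{equation}\label{constants}
c\coloneqq\frac{R(1-u_e)^2}{2},\qquad \kappa\coloneqq\frac{1+u_e}{2},\qquad \lambda_*\coloneqq\frac{c\kappa^2}{3}=\frac{R(1-u_e^2)^2}{24}.
\end{equation}
Finally, $\zeta(\tau)\coloneqq\pi(\exp(\tau\vec H_s)(z_e))$ is the singular trajectory, continued a little beyond $x_e$.

\subsection{Coordinates adapted to the bridge}
\begin{lemma}\label{lem-coord}
Let $z_e\in\Sigma_{\rm SA}$ satisfy $H_f(z_e)=1$ and \eqref{hyperbolic}. There are smooth coordinates $(\tau,y,w)\in\R\times\R^{n-2}\times\R$ centered at $x_e$ in which $\zeta(\tau)=(\tau,0,0)$ and
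\begin{equation}\label{normalform}
X_+=\partial_w,\qquad g=-A\big(\partial_\tau+wB\cdot\partial_y-(1+K)\partial_w\big),\qquad K=kw^2,
\end{equation}
where $A,B,k$ are smooth, $A(0)=1/(1-u_e)$ and $k(0)=c$. Moreover, the graph of $d(\tau+w)$ contains $z_e$ and is invariant under $\vec H_+$.
\end{lemma}
\begin{proof}
Since $g(x_e)\neq0$ and $p_e\cdot g(x_e)=0$, there is a smooth function $\psi$ near $x_e$ with $g\psi\equiv0$ and $d\psi(x_e)=p_e$. At $x_e$, we have $f\psi=1$ and $g([f,g]\psi)=[g,[f,g]]\psi=R$. Hence
$$
N\coloneqq\{\psi=\psi(x_e),\ [f,g]\psi=0\}
$$
is, near $x_e$, a submanifold of codimension two, transverse to the plane spanned by $f$ and $g$. Parametrize $N$ by $y\in\R^{n-2}$, with $y=0$ at $x_e$. Let $z_N(y)$ be the covector $d\psi/(f\psi)$ at the point of parameter $y$. It belongs to $\Sigma_{\rm SA}\cap\{H_f=1\}$ and annihilates the tangent space of $N$. Set
$$
Z(\tau,y,w)\coloneqq\exp(w\vec H_+)\circ\exp(\tau\vec H_s)(z_N(y)).
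$$
At the origin, the derivatives of $\pi\circ Z$ in $\tau$ and $w$ are $f+u_eg$ and $f+g$. So $\pi\circ Z$ is a local diffeomorphism, which defines the coordinates, and $X_+=\partial_w$.

A Hamiltonian $H$ that is homogeneous of degree one in $p$ satisfies $(p\,dx)(\vec H)=H$, and its flow preserves $p\,dx$. Since $H_s=H_+=1$ on $Z(\{w=0\})$, we get $Z^*(p\,dx)=d\tau+dw$. In other words, $Z$ parametrizes the graph of $d(\tau+w)$.

On $\{w=0\}$, one has $\partial_\tau=f+u_sg$, that is, $g=(\partial_w-\partial_\tau)/(1-u_s)$. Thus $A\coloneqq-g\tau$ has the stated value at $0$, and $gy$ is divisible by $w$. The function $g(\tau+w)=H_g\circ Z$ and its $w$-derivative $H_{[f,g]}\circ Z$ vanish on $\{w=0\}$, and its second $w$-derivative at $0$ is $R(1-u_e)$. Writing it as $Akw^2$ gives \eqref{normalform}.
\end{proof}

When $n=2$, the variable $y$ is absent and all terms containing it are zero. By \eqref{normalform}, $X_-=2AY$, where
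$$
Y\coloneqq\partial_\tau+wB\cdot\partial_y-b\,\partial_w,\qquad b\coloneqq1+K-\frac1{2A},\qquad b(0)=\kappa.
$$
We fix a box $\Omega=\{|\tau|,|y|,|w|<a\}$ on whose closure $A$, $b$, $k$ and $2k+w\partial_wk$ are positive. In $\Omega$, the system reads
\begin{equation}\label{dyn}
\dot x=\tfrac{1+u}{2}\,\partial_w+\dot\tau\,Y(x),\qquad \dot\tau=(1-u)A\geq0,
\end{equation}
and every trajectory satisfies
\begin{equation}\label{clock}
1=\dot\tau+\dot w+K\dot\tau.
\end{equation}
The lines $\{w=0,\ y=\mathrm{const}\}$ are admissible trajectories. The term $K\dot\tau$ is non-negative, and it vanishes on these lines and on $\sigma_+$ arcs.

\section{Structure of optimal paths near the bridge}\label{sec-structure}
In this section, we show that optimal paths from the $\sigma_-$ arcs leading to the bridge are locally of the form $\sigma_-\sigma_+$. Assumption \ref{hyp1} is in force. Fix $0<\ell<\min(a,\ell_+)$ and the section $S\coloneqq\Omega\cap\{w=\ell\}$.

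\begin{definition}
The \emph{exit cost} is the function defined for small $|\tau|$ by
$$
E(\tau)\coloneqq\tau+\ell+V\big(\exp(\ell X_+)(\zeta(\tau))\big)-V(x_e).
$$
\end{definition}
It is the time lost, in comparison with $\hat x$, by leaving the singular arc at time $\tau$, keeping $u=+1$ for a duration $\ell$, and continuing optimally.

Recall that a real function $F$ is \emph{semiconcave} on a ball if $F-M|\cdot|^2$ is concave for some $M$. It is then locally Lipschitz, and at each point $x$ it has \emph{supergradients} $\omega$, which satisfy
\begin{equation}\label{semiconcave}
F(x')\leq F(x)+\omega\cdot(x'-x)+M|x'-x|^2.
\end{equation}
Local semiconcavity is preserved by smooth changes of coordinates. The singular arc has \emph{corank one} on $[\tau_a,\tau_b]$ if the differential of the end-point map $u\mapsto x_u(\tau_b)$, with $x_u(\tau_a)=\hat x(\tau_a)$, has image $\ker\hat p(\tau_b)$ at the singular control.

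\begin{assumption}\label{hyp2}
Either $n=2$, or the following two conditions hold:
\begin{itemize}
\item[{\rm(i)}] $V$ is semiconcave near $\hat x(\ell)$;
\item[{\rm(ii)}] the singular arc has corank one on every subinterval of positive length.
\end{itemize}
\end{assumption}

\begin{remark}
Classical sufficient conditions for {\rm(i)}, based on Petrov's condition and an interior sphere property of the target, are given in {\rm\cite{CS}}. For the genericity of {\rm(ii)}, see {\rm\cite{BK2}}. We do not assume that optimal trajectories are unique.
\end{remark}

Define $W\coloneqq V+\tau+w-V(x_e)$ on $\Omega$. Then $W=0$ along $\hat x$ and $E(\tau)=W(\tau,0,\ell)$. By \eqref{clock} and dynamic programming, every trajectory in $\Omega$ satisfies
\begin{equation}\label{DP}
W(x(0))\leq\int_0^tK\dot\tau\,dt'+W(x(t)),
\end{equation}
with equality along optimal trajectories.

\begin{lemma}\label{lem-W}
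Under Assumptions \ref{hyp1} and \ref{hyp2}, for small $\tau,y,y'$ and $0\leq w\leq\ell$,
\begin{gather}
W(\tau,y,w)\geq-C|y|^2,\label{W-lower}
\end{gather}
so that $E\geq E(0)=0$. If $n\geq3$, the supergradients of $W(\cdot,\cdot,\ell)$ at $(\tau,y)$ have norm at most $C(\sqrt{E(\tau)}+|y|)$, and
\begin{gather}
|W(\tau,y,\ell)-W(\tau,y',\ell)|\leq C\big(\sqrt{E(\tau)}+|y|+|y'|\big)|y-y'|.\label{W-lip}
\end{gather}
\end{lemma}
\begin{proof}
Fix $\tau_a<\tau_b<0$ close to $0$. We claim that, for small $y$, a trajectory in $\Omega$ joins $\zeta(\tau_a)$ to $(\tau_b,y,0)$ with $\int K\dot\tau\leq C|y|^2$. If $n=2$, take $\zeta$. If $n\geq3$, let $\hat u$ be the singular control, and choose bounded variations $v_1,\dots,v_{n-1}$ whose images under the differential of the end-point map span $\ker\hat p(\tau_b)$. Consider
$$
\dot x=(1+\alpha_0)\Big(f+\Big(\hat u+\sum_{i\geq1}\alpha_iv_i\Big)g\Big),\qquad x(\tau_a)=\zeta(\tau_a).
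$$
At $\alpha=0$, we have $\hat p(\tau_b)\cdot\partial_{\alpha_0}x(\tau_b)=\tau_b-\tau_a\neq0$. So $\alpha\mapsto x(\tau_b)$ is a local diffeomorphism, and $(\tau_b,y,0)$ is reached with $|\alpha|\leq C|y|$. After a linear change of time this trajectory is admissible, because $\sup|\hat u|<1$. Along it $|w|\leq C|y|$, which proves the claim.

Continue along $\{w=0\}$ to $(\tau,y,0)$, then with $u=+1$ to $(\tau,y,w)$. This adds nothing to the integral, and \eqref{DP} gives \eqref{W-lower}.

Let now $n\geq3$ and $\xi=(\tau,y)$. The function $F(\xi)\coloneqq W(\xi,\ell)+C|y|^2$ is non-negative, semiconcave and Lipschitz on a ball centered at $0$. Let $\omega$ be a supergradient at a point $\xi$ of the ball of half radius. If $M$ is chosen large, \eqref{semiconcave} applies at $\xi-\omega/(2M)$ and gives $|\omega|^2\leq4MF(\xi)$. Using \eqref{semiconcave} at $(\tau,0)$, we deduce $F(\tau,y)\leq C(E(\tau)+|y|^2)$. The bound on supergradients follows. Applying \eqref{semiconcave} at each of the points $(\tau,y)$ and $(\tau,y')$ then gives \eqref{W-lip}.
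\end{proof}

For small $|\theta|$, let $\gamma_\theta(\tau)=(\tau,y_\theta(\tau),w_\theta(\tau))$ be the integral curve of $Y$ with $\gamma_\theta(0)=(0,0,\theta)$. It is a $\sigma_-$ arc parametrized by $\tau$, and $w_\theta$ is decreasing.

\begin{lemma}\label{lem-comp}
Let $\eps$ be small and $|\theta|\leq\eps$. Let $x(\cdot)$ be a trajectory in $\Omega\cap\{|\tau|\leq\eps\}$ starting on $\gamma_\theta$, and set
$$
m(t)\coloneqq\int_0^t\tfrac{1+u}2\,dt',\qquad D(t)\coloneqq\int_0^tm\dot\tau\,dt'.
$$
Then, at every time,
\begin{equation}\label{comp1}
|x-\gamma_\theta(\tau)-m\,\partial_w|\leq CD,\qquad w\geq w_\theta(\tau)+m/2,
\end{equation}
and, whenever $w_\theta(\tau)\geq0$,
\begin{equation}\label{comp2}
K(x)-K(\gamma_\theta(\tau))\geq c_0\,m\,(w_\theta(\tau)+m).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{dyn}, the difference $v\coloneqq x-\gamma_\theta(\tau)$ satisfies $|v-m\partial_w|\leq C\int_0^t|v|\dot\tau$. Since $m$ is non-decreasing, Gronwall's lemma gives $|v|\leq e^{C\eps}m\leq2m$. This proves the first inequality in \eqref{comp1}. The second follows because $D\leq2\eps m$.

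On $\Omega\cap\{w\geq0\}$, we have $\partial_wK\geq c_0w$ and $|dK|\leq Cw$. Hence $dK\cdot v\geq c_0mw$ there, for small $\eps$. Integrating along the segment from $\gamma_\theta(\tau)$ to $x$ gives \eqref{comp2}.
\end{proof}

Our initial conditions are the points
$$
\chi(s,\theta)\coloneqq\exp(-sX_-)(\hat x(\theta)),\qquad s,\theta>0,
$$
from which $u=-1$ leads to the bridge in time $s$. In the plane, they fill the sector between the bridge and the $\sigma_-$ arc ending at $x_e$. We have $\chi(s,\theta)=\gamma_\theta(-r_0)$ with $c_0s\leq r_0\leq Cs$. For $r\geq0$, set
\begin{align*}
\Phi_\theta(r)&\coloneqq W(-r,y_\theta(-r),\ell)-\int_{-r}^0K(\gamma_\theta(\tau))\,d\tau,\\
P_\theta(r)&\coloneqq c\int_0^r(\theta+\kappa\rho)^2d\rho=c\theta^2r+c\kappa\theta r^2+\lambda_*r^3.
\end{align*}
The number $\Phi_\theta(r)$ is the extra time needed if one switches to $u=+1$ at $\gamma_\theta(-r)$ rather than on the bridge, and continues optimally from $S$. In particular, $\Phi_\theta(0)=0$.

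\begin{proposition}\label{prop-red}
Under Assumptions \ref{hyp1} and \ref{hyp2}, there is $s_0>0$ with the following property. For $0<s,\theta\leq s_0$, every optimal trajectory from $\chi(s,\theta)$ has $u=-1$ up to a point $\gamma_\theta(-r)$, and then $u=+1$ up to $S$, where $r$ minimizes $\Phi_\theta$ on $[0,r_0]$. Moreover, for all $r\in[0,r_0]$,
\begin{equation}\label{sandwich}
(1-\eta)E(-r)-(1+\eta)P_\theta(r)\leq\Phi_\theta(r)\leq(1+\eta)E(-r)-(1-\eta)P_\theta(r),
\end{equation}
where $\eta\coloneqq C\sqrt{r+\theta}\leq1/2$.
\end{proposition}
\begin{proof}
Put $\eps\coloneqq r_0+\theta$, which is small with $s_0$, and let $x(\cdot)$ be optimal from $\chi(s,\theta)$. Let $t_1$ be the supremum of the times $t$ such that $x([0,t])\subset\Omega\cap\{\tau\leq0,\ w<\ell\}$. By \eqref{dyn} and \eqref{comp1}, we have $|\tau|\leq\eps$, $|y|\leq C\eps$ and $\theta\leq w\leq\ell$ up to time $t_1$. For small $\eps$, these inequalities define a compact subset of $\Omega$ disjoint from $\mathcal T$, because $\hat x([0,\ell])\cap\mathcal T=\emptyset$. So $t_1$ is smaller than the arrival time.

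Write $\tau(t_1)=-r$, $y_1\coloneqq y(t_1)$, $w_1\coloneqq w_\theta(-r)>0$, $D\coloneqq D(t_1)$ and
$$
I\coloneqq\int_0^{t_1}m\,(w_\theta(\tau)+m)\,\dot\tau\,dt.
$$
The monotonicity of $w_\theta$, the Cauchy--Schwarz inequality and \eqref{comp1} give
\begin{equation}\label{basic}
w_1D\leq I,\quad D^2\leq\eps I,\quad |y_1-y_\theta(-r)|\leq CD,\quad |y_\theta(-r)|\leq Crw_1.
\end{equation}
By \eqref{comp2},
\begin{equation}\label{excess}
\int_0^{t_1}K\dot\tau\,dt\geq\int_{-r_0}^{-r}K(\gamma_\theta)\,d\tau+c_0I.
\end{equation}
Following $\gamma_\theta$ up to the bridge, we also get from \eqref{DP}
\begin{equation}\label{competitor}
W(x(0))\leq\int_{-r_0}^0K(\gamma_\theta)\,d\tau.
\end{equation}

\emph{Step 1: $x(t_1)\in S$.} Otherwise $r=0$, and $\tau>0$ just after $t_1$. Choose $t_2>t_1$ such that $\tau(t_2)\leq\eps$ and $x([t_1,t_2])\subset\Omega\cap\{0<w<\ell\}$. Then $I'\coloneqq\int_{t_1}^{t_2}w^2\dot\tau\,dt>0$. Equality in \eqref{DP}, with \eqref{excess} and \eqref{competitor}, yields
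$$
c_0(I+I')+W(x(t_2))\leq0.
$$
Since $|\dot y|\leq Cw\dot\tau$, we have $|y(t_2)|^2\leq C\eps(I+I')$. Hence $W(x(t_2))\geq-C\eps(I+I')$ by \eqref{W-lower}. This is a contradiction for small $\eps$.

\emph{Step 2: the trajectory is $\sigma_-\sigma_+$.} The same comparison at time $t_1$ now gives
$$
c_0I+W(-r,y_1,\ell)\leq\int_{-r}^0K(\gamma_\theta)\,d\tau\leq Crw_1^2.
$$
We have $W(-r,y_1,\ell)\geq\frac12E(-r)-C|y_1|^2$, by \eqref{W-lip} if $n\geq3$ and trivially if $n=2$. Also, $|y_1|^2\leq C\eps(I+rw_1^2)$ by \eqref{basic}. Therefore, for small $\eps$,
\begin{equation}\label{apriori}
I+E(-r)+|y_1|^2\leq Crw_1^2.
\end{equation}
Next, compare $x(\cdot)$ with the trajectory that switches at $\gamma_\theta(-r)$. Using \eqref{basic}, \eqref{excess}, \eqref{W-lip} and \eqref{apriori},
$$
c_0w_1D\leq c_0I\leq W(-r,y_\theta(-r),\ell)-W(-r,y_1,\ell)\leq C\sqrt r\,w_1D.
$$
(For $n=2$, the difference is zero.) As $r\leq\eps$, this forces $D=0$. Thus $u=-1$ a.e.\ as long as $m=0$. Once $m>0$, we have $\dot\tau=0$, that is, $u=+1$, a.e. The trajectory has the announced form, and its optimality implies that $r$ minimizes $\Phi_\theta$.

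\emph{Step 3: proof of \eqref{sandwich}.} For $0\leq\rho\leq r$, we have $w_\theta(-\rho)=(\theta+\kappa\rho)(1+O(r+\theta))$ and $k(\gamma_\theta(-\rho))=c+O(r+\theta)$. So the integral in $\Phi_\theta(r)$ equals $P_\theta(r)(1+O(r+\theta))$. This suffices if $n=2$. If $n\geq3$, the Cauchy--Schwarz inequality gives $|y_\theta(-r)|^2\leq CrP_\theta(r)$, and by \eqref{W-lip},
\[
|W(-r,y_\theta(-r),\ell)-E(-r)|\leq C\sqrt r\,\big(E(-r)+P_\theta(r)\big).\qedhere
\]
\end{proof}

\section{Tangency property}\label{sec-tangent}
We now prove the two main results, first without a smooth family of extremals and then with one.

\subsection{A necessary and sufficient condition}
Fix $s\in(0,s_0]$. For each $\theta\in(0,s_0]$, choose any optimal trajectory from $\chi(s,\theta)$. By Proposition \ref{prop-red}, its $\sigma_+$ arc starts at a point
$$
x_\theta=\gamma_\theta(-r(\theta))=\chi(\delta(\theta),\theta),\qquad 0\leq\delta(\theta)\leq s.
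$$
The switch thus takes place $\delta(\theta)$ units of time before the $\sigma_-$ arc would meet the bridge. The value $\delta(\theta)=s$ means that the $\sigma_-$ arc is empty. Since $\dot\tau=2A$ on $\sigma_-$ arcs, $r(\theta)$ and $\delta(\theta)$ are comparable, and
\begin{equation}\label{delta-r}
\delta(\theta)=\tfrac{1-u_e}{2}\,r(\theta)\big(1+O(r(\theta)+\theta)\big).
\end{equation}
The points $x_\theta$ tend to $x_e$ tangentially to the bridge exactly when $\delta(\theta)=o(\theta)$.

We lift $x_\theta$ to a point $z_\theta=(x_\theta,p_\theta)$ of the cotangent bundle as follows.
\begin{itemize}
\item If $n=2$, let $p_\theta\coloneqq(1+K)d\tau+dw$. This is the only covector at $x_\theta$ with $H_g=0$ and $H_f=1$. So, when the $\sigma_-$ arc is non-empty, every extremal lift is normal and passes through $z_\theta$.
\item If $n\geq3$, choose a supergradient $\omega$ of $V$ at the point where the trajectory meets $S$. Let $\varphi\geq V$ be the corresponding quadratic function in \eqref{semiconcave}. Up to $S$, the trajectory locally minimizes $t+\varphi(x(t))$. By the PMP, this part has a normal lift with final covector $-\omega$. Let $z_\theta$ be the point of this lift over $x_\theta$.
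\end{itemize}
In both cases,
\begin{equation}\label{lift}
|p_\theta-d(\tau+w)|\leq C(\theta+r(\theta))^{3/2}.
\end{equation}
This is clear for $n=2$. For $n\geq3$, the covector is constant in our coordinates along the $\sigma_+$ arc, and has the form $(p_\tau,p_y,1)$. The vector $(1-p_\tau,-p_y)$ is a supergradient of $W(\cdot,\cdot,\ell)$ at the end of this arc. Lemma \ref{lem-W} and \eqref{apriori} then give \eqref{lift}.

\begin{theorem}\label{thm-main}
Suppose that Assumptions \ref{hyp1} and \ref{hyp2} hold, and let $c,\lambda_*$ be given by \eqref{constants}. If $s_0$ is small enough, the following holds for every $s\in(0,s_0]$ and every choice of the optimal trajectories and lifts above. All limits are taken as $r\to0^+$ or $\theta\to0^+$.
\begin{itemize}
\item[{\rm(i)}] The following properties are equivalent:
\begin{itemize}
\item[{\rm(a)}] $E(-r)/r^3\to+\infty$;
\item[{\rm(b)}] tangency holds in the state space: $\delta(\theta)=o(\theta)$;
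\item[{\rm(c)}] tangency holds in the cotangent bundle: $z_\theta=z_e+\theta\vec H_+(z_e)+o(\theta)$.
\end{itemize}
\item[{\rm(ii)}] If $E(-r)\sim\lambda r^q$ with $\lambda>0$ and $1<q<3$, then
$$
\delta(\theta)\sim\frac{1-u_e}{2}\Big(\frac{c\,\theta^2}{q\lambda}\Big)^{1/(q-1)}.
$$
\item[{\rm(iii)}] If $E(-r)\sim\lambda r^3$ with $\lambda>\lambda_*$, then $x_\theta\to x_e$ at a non-zero angle with the bridge:
$$
\delta(\theta)\sim\frac{1-u_e}{1+u_e}\;\frac{\theta}{\sqrt{\lambda/\lambda_*}-1}.
$$
\item[{\rm(iv)}] If $\liminf E(-r)/r^3<\lambda_*$, then $\liminf\delta(\theta)>0$, so the points $x_\theta$ stay away from $x_e$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\Phi_\theta(r(\theta))\leq0$, \eqref{sandwich} gives, for $r=r(\theta)$,
\begin{equation}\label{upper}
E(-r)\leq\frac{1+\eta}{1-\eta}P_\theta(r)\leq6cr(\theta^2+r^2).
\end{equation}

(i) Assume (a). Take $s_0$ so small that $E(-r)\geq12cr^3$ on $[0,r_0]$. Then \eqref{upper} yields
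\begin{equation}\label{upper2}
E(-r(\theta))\leq12c\,r(\theta)\,\theta^2.
\end{equation}
In particular, $r(\theta)\leq\theta$. Whenever $r(\theta)>0$, we also obtain
$$
\Big(\frac{r(\theta)}\theta\Big)^2\leq\frac{12c\,r(\theta)^3}{E(-r(\theta))},
$$
and the right-hand side tends to $0$. This proves (b).

Assume (b). By \eqref{sandwich} and $E\geq0$,
$$
\min_{[0,r_0]}\Phi_\theta\geq-\tfrac32P_\theta(r(\theta))=-o(\theta^3).
$$
Fix $M>0$ and, for small $r$, take $\theta=Mr$. Then $r\leq r_0$, because $r_0\geq c_0s$. The upper bound in \eqref{sandwich} gives
$$
\tfrac32E(-r)\geq\tfrac12P_\theta(r)-o(\theta^3)\geq\tfrac12cM^2r^3-o(r^3).
$$
As $M$ is arbitrary, (a) follows.

The graph of $d(\tau+w)$ is smooth and contains $\hat z(\theta)$. So (b) and \eqref{lift} give $z_\theta=\hat z(\theta)+o(\theta)$, which is (c). Conversely, the $\tau$-component of (c) reads $r(\theta)=o(\theta)$.

(ii) Here (a) holds, and \eqref{upper2} gives $r(\theta)=O(\theta^{2/(q-1)})$. By \eqref{sandwich},
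$$
\theta^{-2q/(q-1)}\,\Phi_\theta\big(\theta^{2/(q-1)}\rho\big)\longrightarrow\lambda\rho^q-c\rho
$$
uniformly for bounded $\rho\geq0$. The limit has the unique minimizer $(c/(q\lambda))^{1/(q-1)}$, so $\theta^{-2/(q-1)}r(\theta)$ converges to this number. We conclude with \eqref{delta-r}.

(iii) For small $s_0$, the first inequality in \eqref{upper} and $\lambda>\lambda_*$ give $c_0r(\theta)^2\leq\theta(\theta+r(\theta))$. Hence $r(\theta)=O(\theta)$. Now $\theta^{-3}\Phi_\theta(\theta\rho)\to\lambda\rho^3-P_1(\rho)$ uniformly for bounded $\rho\geq0$. The derivative of the limit is $3\lambda\rho^2-c(1+\kappa\rho)^2$. It changes sign once, from negative to positive, at $\rho=\kappa^{-1}(\sqrt{\lambda/\lambda_*}-1)^{-1}$. We conclude as in (ii).

(iv) There are $\lambda'<\lambda_*$ and arbitrarily small $\bar r>0$ with $E(-\bar r)\leq\lambda'\bar r^3$. Since $P_\theta(\bar r)\geq\lambda_*\bar r^3$, we can fix such an $\bar r$ so that, for all $\theta\leq\bar r$,
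$$
\bar r\leq r_0\quad\text{and}\quad\Phi_\theta(\bar r)\leq-\tfrac12(\lambda_*-\lambda')\bar r^3.
$$
On the other hand, $\Phi_\theta(r)\geq-Cr$ by \eqref{sandwich}. So $r(\theta)$ is bounded away from $0$.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-main}, suppose that $E$ is of class $C^3$ near $0$. If $E''(0)>0$, the tangency property holds and
$$
\delta(\theta)\sim\frac{R(1-u_e)^3}{4E''(0)}\,\theta^2.
$$
Otherwise, the points $x_\theta$ stay away from $x_e$.
\end{corollary}
\begin{proof}
The function $E$ has a minimum at $0$. If $E''(0)>0$, apply (i) and (ii) with $q=2$. Otherwise $E''(0)=E'''(0)=0$, and (iv) applies.
\end{proof}

\subsection{Removing the non-degeneracy assumption}
We turn to smooth families of extremals and to whole switching surfaces. Assumption \ref{hyp2} is not used in this part.

\begin{definition}\label{def-field}
A \emph{$C^2$ field of extremals} through $z_e$ is a pair $(L,U)$. Here $L\subset\{H_+=1\}$ is an $n$-dimensional $C^2$ submanifold containing $z_e$, to which $\vec H_+$ is tangent, and $U:L\to\R$ satisfies
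$$
dU=-p\,dx|_L,\qquad U\geq V\circ\pi,\qquad U(z_e)=V(x_e).
$$
An \emph{optimal switching surface ending at $z_e$} is an $(n-1)$-dimensional $C^1$ submanifold with boundary $\Sigma\subset L$, with $z_e\in\partial\Sigma$, such that every $z\in\Sigma\setminus\partial\Sigma$ satisfies $H_g(z)=0<H_{[f,g]}(z)$ and
\begin{equation}\label{opt-switch}
V\big(\exp(-sX_-)(\pi(z))\big)=s+U(z)\quad\text{for some }s>0.
\end{equation}
\end{definition}
In practice, $U(z)$ is the time that a candidate extremal from $z$ takes to reach the target, and $dU=-p\,dx$ is the usual identity for families of extremals \cite{SL}. Condition \eqref{opt-switch} says that some optimal path switches from $\sigma_-$ to this extremal at $z$.

\begin{remark}
For $n=2$, the end conditions in the shooting function of {\rm\cite{BC}} define a curve of end points, whose backward flow under $\vec H_+$ is a surface $L$. The invertibility hypothesis {\rm\cite[Assumption 4.2]{BC}} says that these conditions are independent and that
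\begin{equation}\label{nondeg}
d(H_g|_L)(z_e)\neq0.
\end{equation}
The passage from \eqref{nondeg} to tangency is the argument of {\rm\cite{BC}}. The new point below is that \eqref{nondeg} need not be assumed.
\end{remark}

\begin{theorem}\label{thm-smooth}
Suppose that Assumption \ref{hyp1} holds. Let $(L,U)$ be a $C^2$ field of extremals through $z_e$, and let $\Sigma\subset L$ be an optimal switching surface ending at $z_e$.
\begin{itemize}
\item[{\rm(i)}] Suppose that $\pi_*T_{z_e}L+\R g(x_e)=\R^n$, which is always true if $n=2$. Then \eqref{nondeg} holds and $\vec H_+(z_e)\in T_{z_e}\Sigma$. The distance from $\hat z(\theta)$ to the manifold $L\cap\{H_g=0\}$ that extends $\Sigma$ is exactly of order $\theta^2$.
\item[{\rm(ii)}] Without the rank condition, if $\pi|_\Sigma$ is an immersion at $z_e$, then $X_+(x_e)\in\pi_*T_{z_e}\Sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
The space $\pi_*T_{z_e}L$ contains $X_+(x_e)$, which is independent of $g(x_e)$. This gives the rank condition when $n=2$.

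(i) Set $\phi\coloneqq H_g|_L$ and suppose, for a contradiction, that $d\phi(z_e)=0$.

\emph{Step 1: $L$ is a graph.} The manifold $L$ is Lagrangian, because $p\,dx|_L$ is exact. A vertical vector $(0,p')\in T_{z_e}L$ therefore annihilates $\pi_*T_{z_e}L$. It also satisfies $p'\cdot g(x_e)=d\phi(z_e)(0,p')=0$, so $p'=0$. We may thus view $U$, $\phi$ and $\Sigma$ in the state space, near $x_e$. Then $L$ is the graph of $-dU$, the function $U$ is $C^3$, and
$$
X_+U=-1,\qquad \phi=-gU,\qquad X_+\phi=-[f,g]U.
$$

\emph{Step 2: the Hessian $Q$ of $\phi$ at $x_e$.} Since $d\phi(x_e)=0$, we have $Q(X,X')=X(X'\phi)(x_e)$ for all vector fields $X,X'$. Hence $Q(X_+,X_+)=R(1-u_e)$ and
$$
Q(g,X_+)=\big(-[g,[f,g]]U+[f,g]\phi\big)(x_e)=R.
$$
The singular velocity $X_e\coloneqq\zeta'(0)=X_+-(1-u_e)g$ therefore satisfies $Q(X_e,X_+)=0$.

The function $F(\tau)\coloneqq\tau+U(\zeta(\tau))$ has a minimum at $0$. Indeed, for small $\tau$ of either sign, $F(\tau)\geq\tau+V(\zeta(\tau))\geq V(x_e)=F(0)$. Its derivative is
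\begin{equation}\label{Fprime}
F'(\tau)=(1-u_s)\,\phi(\zeta(\tau)),
\end{equation}
where $u_s$ is the control of $\zeta$. This equals $\frac12(1-u_e)Q(X_e,X_e)\tau^2+o(\tau^2)$, so $Q(X_e,X_e)=0$. Altogether,
\begin{equation}\label{Q}
Q(v,v)=R(1-u_e)\alpha^2\qquad\text{for }v=\alpha X_++\beta X_e.
\end{equation}

\emph{Step 3: the bang fields point to opposite sides of $\Sigma$ at $x_e$.} Let $\Pi\coloneqq T_{x_e}\Sigma$. As $\phi=0$ on $\Sigma$, Taylor's formula along $C^1$ curves in $\Sigma$ gives $Q(v,v)=0$ on a half-space of $\Pi$, hence on $\Pi$. The hyperplane $\Pi$ contains a non-zero vector of the plane spanned by $X_+$ and $X_e$. By \eqref{Q}, it follows that $X_e\in\Pi$ and $X_+\notin\Pi$. Let $\nu$ be a continuous non-zero conormal to $\Sigma$ near $x_e$. Since $X_e=\kappa X_++(1-\kappa)X_-$ with $0<\kappa<1$,
\begin{equation}\label{opposite}
(\nu\cdot X_+)(\nu\cdot X_-)<0\quad\text{at }x_e.
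\end{equation}

\emph{Step 4: optimality excludes this.} Let $x\in\Sigma\setminus\partial\Sigma$ be close to $x_e$. By \eqref{opt-switch} and $U\geq V$, the function $t\mapsto t+U(\exp(tX_-)(x))$ has a local minimum at $0$. Its derivative is $2\phi(\exp(tX_-)(x))$, so $X_-\phi(x)\geq0$. Moreover, $X_+\phi(x)=H_{[f,g]}>0$. Thus $d\phi(x)$ is a non-zero multiple of $\nu(x)$, and $(\nu\cdot X_+)(\nu\cdot X_-)\geq0$ at $x$. Letting $x\to x_e$ contradicts \eqref{opposite}.

This proves \eqref{nondeg}. Hence $\{\phi=0\}$ is a hypersurface of $L$ near $z_e$, and $T_{z_e}\Sigma=\ker d\phi(z_e)$. This kernel contains $\vec H_+(z_e)$, because $H_{[f,g]}(z_e)=0$. The distance from $\hat z(\theta)$ to $\{\phi=0\}$ is comparable to $\phi(\hat z(\theta))\sim\frac12R(1-u_e)\theta^2$.

(ii) If $\pi_*T_{z_e}L=\R^n$, apply (i). Otherwise this space, which contains $X_+(x_e)$, coincides with the hyperplane $\pi_*T_{z_e}\Sigma$.
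\end{proof}

\section{Illustration of the criterion}\label{sec-ex}
We show that each case of Theorem \ref{thm-main} occurs, and then apply Theorem \ref{thm-smooth} to the models of \cite{BC}.

\subsection{Targets with a prescribed exit cost}
Take any system and any $z_e$ as in Lemma \ref{lem-coord}, and write $\xi=(\tau,y)$. Let $\mathcal E(\xi)$ be a $C^1$ function that vanishes at $0$ and is positive elsewhere. Choose $\ell_+>0$ so small that trajectories starting within distance $\ell_+$ of the origin stay in $\Omega$ for a time $2\ell_+$. For small $a'>0$, consider the compact target
$$
\mathcal T\coloneqq\{(\xi,w)\ ;\ |\xi|\leq a',\ \tau+w=\ell_++\mathcal E(\xi)\}\subset\Omega.
$$

\begin{proposition}\label{prop-real}
For this target, Assumption \ref{hyp1} holds and the bridge is the only optimal trajectory from $x_e$. For $0<\ell<\ell_+$, one has $W(\xi,w)=\mathcal E(\xi)$ near $\hat x(\ell)$. In particular, $E(\tau)=\mathcal E(\tau,0)$ near $0$.
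\end{proposition}
\begin{proof}
From all the initial points below, the target is reached in time less than $2\ell_+$, so optimal trajectories stay in $\Omega$. By \eqref{clock}, a trajectory from $(\xi_0,w_0)$ to the point of $\mathcal T$ over $\xi_1$ has duration
$$
\ell_+-\tau_0-w_0+\int K\dot\tau\,dt+\mathcal E(\xi_1).
$$
The last two terms are non-negative. They vanish if one follows $\zeta$ up to $x_e$ and then takes $u=+1$, so this path is optimal. Its lift $d(\tau+w)$ is a normal extremal, since $H_g=AK\geq0$ on it. From $x_e$, optimality forces $\xi_1=0$, hence $u\equiv+1$.

Let now $(\xi_0,w_0)$ be close to $(0,\ell)$. Comparison with $\sigma_+$ shows that an optimal trajectory satisfies $\int K\dot\tau\,dt\leq\mathcal E(\xi_0)-\mathcal E(\xi_1)$. So $\xi_1$ is close to $0$, and $w\geq\ell/2$ along the trajectory by \eqref{dyn}. The integral is then at least $c_0|\xi_1-\xi_0|$. Since $\mathcal E$ is $C^1$ and $d\mathcal E(0)=0$, this forces $\xi_1=\xi_0$.
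\end{proof}

As a concrete case, take
$$
\dot x_1=\frac1{1+x_2^2},\qquad \dot x_2=u-x_1,\qquad x_e=(0,0),\quad p_e=(1,0).
$$
The singular arc is $\{x_2=0\}$, and its control $u_s=x_1$ saturates at $(1,0)$. For all the targets above, the origin is a prior-saturation point, with $R=2$, $u_e=0$ and $\lambda_*=1/12$. The functions $\mathcal E(\tau)=\lambda|\tau|^q$ realize cases (ii), (iii) and (iv) of Theorem \ref{thm-main}, and every order of contact in $(1,+\infty)$.

\begin{corollary}
Theorem \ref{thm-smooth} is false for fields of class $C^{1,1}$, already when $n=2$.
\end{corollary}
\begin{proof}
Take $\mathcal E(\tau)=\lambda|\tau|^3$ with $\lambda>\lambda_*$. The time to reach $\mathcal T$ with $u=+1$ is $U=\ell_+-\tau-w+\mathcal E(\tau)$. The graph of $-dU$ is a $C^{1,1}$ field, on which $H_g=A(K+\mathcal E')$. Consider, near the origin, the smooth half-curve
$$
w\sqrt{k(\tau,w)}+\sqrt{3\lambda}\,\tau=0,\qquad\tau\leq0.
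$$
It is transverse to the bridge, and $H_g=0<H_{[f,g]}$ on it for $\tau<0$. Since $\sqrt{3\lambda}>\kappa\sqrt c$, each $\gamma_\theta$ with small $\theta>0$ meets it exactly once, and these intersections cover it near $x_e$, except for $x_e$ itself.

By Theorem \ref{thm-main} (iii), $r(\theta)$ is an interior minimizer of $\Phi_\theta$ that tends to $0$. As $\Phi_\theta'(r)=3\lambda r^2-K(\gamma_\theta(-r))$, the point $x_\theta$ is this intersection. So the lift of the half-curve is an optimal switching curve ending at $z_e$, and it is not tangent to the bridge.
\end{proof}

\subsection{A cut locus in place of the switching curve}
In the plane, when $E$ is smooth and has a degenerate minimum of finite order, we can describe what happens in the second case of Corollary \ref{cor}. By Proposition \ref{prop-real}, this situation occurs for targets that are smooth curves.

\begin{proposition}
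Let $n=2$ and suppose that Assumption \ref{hyp1} holds. Suppose that $E$ is $C^\infty$ near $0$ and $E(\tau)\sim\lambda\tau^{2j}$, with $\lambda>0$ and an integer $j\geq2$. There is a function
$$
h(\tau)\sim(3\kappa\lambda/c)^{1/3}|\tau|^{2j/3}\qquad(\tau\to0^-)
$$
with the following property. From a point $(\tau_0,w_0)$ near $x_e$ with $\tau_0<0<w_0$, optimal trajectories follow $\sigma_+$ up to $S$ if $w_0>h(\tau_0)$, and $\sigma_-$ up to the singular arc if $w_0<h(\tau_0)$. Both choices are optimal if $w_0=h(\tau_0)$. The graph of $h$ is thus a cut locus, tangent to the singular arc at $x_e$.
\end{proposition}
\begin{proof}
Let $\gamma_\theta$ be the $\sigma_-$ arc through $(\tau_0,w_0)$, where $\theta$ may have either sign. For $\tau\in[\tau_0,0]$, set
$$
\Psi(\tau)\coloneqq E(\tau)+\int_{\tau_0}^\tau K\big(\tau',\max(w_\theta(\tau'),0)\big)\,d\tau'.
$$
At a critical point $\tau<0$ of $\Psi$, we have $K=-E'(\tau)$, so $w_\theta(\tau)$ is positive and of order $|\tau|^{j-1/2}$. Then $\Psi''(\tau)\leq-c_0|\tau|^{j-1/2}+C|\tau|^{2j-2}<0$. Hence $\Psi$ attains its minimum only at $\tau_0$ or at $0$.

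Follow an optimal trajectory until it first meets $S$ or the reference trajectory $\hat x$, and apply \eqref{DP} and \eqref{comp1}. If it meets $S$ at $\tau_1<0$, then $W(\tau_0,w_0)\geq\Psi(\tau_1)$. If it meets $\hat x$, then $W(\tau_0,w_0)\geq\Psi(0)$, with equality only for the $\sigma_-$ arc. Conversely, the arcs $\sigma_+$ and $\sigma_-$ show that $W(\tau_0,w_0)\leq\min(\Psi(\tau_0),\Psi(0))$. So these two arcs are the only candidates, with costs $E(\tau_0)$ and $\Psi(0)$.

As a function of $w_0\geq0$, the cost $\Psi(0)$ is continuous and strictly increasing, and it vanishes at $w_0=0$. It is equivalent to $cw_0^3/(3\kappa)$ when $\tau_0\to0$ and $w_0=o(|\tau_0|)$. Therefore the equation $\Psi(0)=E(\tau_0)$ has a unique solution $w_0=h(\tau_0)$, with the stated asymptotics.
\end{proof}

\subsection{The fed-batch and MRI models}
In both planar models of \cite[Section 5]{BC}, the bridge ends by meeting a second smooth trajectory $\Lambda$ transversally, and $\hat x$ then follows $\Lambda$ up to some point $x_b$. In the fed-batch model, $\Lambda$ is the line of maximal volume. In the magnetic resonance imaging (MRI) model, it is the vertical singular line.

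In this situation, for $x$ near $x_e$, let $U(x)$ be $V(x_b)$ plus the time needed to follow $X_+$ up to $\Lambda$ and then $\Lambda$ up to $x_b$. By transversality, $U$ is smooth. Moreover, $X_+U=-1$ and $U\geq V$, with equality at $x_e$. The identity \eqref{Fprime} at the minimum $\tau=0$ gives $gU(x_e)=0$, so $-dU(x_e)=p_e$. The graph of $-dU$ is therefore a field of extremals through $z_e$.

The proof of Theorem \ref{thm-smooth} is local and does not use the growth condition on $f$ and $g$. Hence, whenever \eqref{hyperbolic} holds in these models, any optimal switching curve of this field ending at $z_e$ is tangent to the bridge, with contact of order exactly two. No Jacobian has to be checked.

\section{Conclusion}
Under Assumptions \ref{hyp1} and \ref{hyp2}, the tangency property is decided by comparing the exit cost with $|\tau|^3$. A $C^3$ exit cost cannot have exactly this size at its minimum, which explains why transverse switching curves are not seen in smooth problems. They do appear when the exit cost is only $C^{2,1}$.

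For $n\geq3$, Theorem \ref{thm-main} describes the switching points of a one-parameter family of initial conditions, whereas Theorem \ref{thm-smooth} describes a whole surface but needs a smooth field. It remains open to describe the whole switching set when $V$ is only semiconcave, and to treat exit points where the singular control saturates or the strict Legendre--Clebsch condition fails.

\end{document}
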